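# Adaptive efficient estimation for semimartingale regressions based on discrete data: the exact condition on the observation frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal in semimartingale noise is sampled $p$ times per period during $n$ periods. Adaptive robust efficiency over Sobolev balls is known when $p$ is at least about $n^{5/6}$. We find a necessary and sufficient condition. For a fixed noise level and smoothness $k$, adaptive efficient estimation is possible if and only if $pn^{-1/(2k+1)}$ has no limit point in $(0,\infty)$. One procedure, which uses neither the smoothness nor the radius, is efficient in all these cases. It attains the Pinsker constant above the critical frequency and the optimal recovery constant below it. At the critical frequency no estimator is efficient for all radii, even if the smoothness is known and the noise is Gaussian and white.

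## 1. Introduction

### 1.1. Problem and motivations

We study the regression model
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n, \tag{1.1}$$
in which the unknown signal $S$ is $1$-periodic and the law $Q$ of the semimartingale $\xi$ is only known to lie in a family $\mathcal Q_n$. The data are
$$(y_{t_l})_{0\le l\le np},\qquad t_l=l/p. \tag{1.2}$$
Write $\|\cdot\|$ for the norm of $L_2[0,1]$. For an integer $k\ge1$ and $r>0$, let $W_{k,r}$ be the ball $\sum_{i=0}^k\|S^{(i)}\|^2\le r$ of the periodic Sobolev space. Put
$$\mathcal R_n(\hat S;k,r)=\sup_{S\in W_{k,r}}\sup_{Q\in\mathcal Q_n}\mathbf E_{Q,S}\|\hat S-S\|^2,\qquad \mathcal M_n(k,r)=\inf_{\hat S}\mathcal R_n(\hat S;k,r),$$
where the infimum is over all estimators based on (1.2). We call $\hat S$ *efficient on $W_{k,r}$* if $\mathcal R_n(\hat S;k,r)/\mathcal M_n(k,r)\to1$.

For continuously observed white noise, Pinsker [11] found the exact asymptotic minimax risk, and Efromovich and Pinsker [4] attained it adaptively. Konev and Pergamenshchikov developed the robust theory for semimartingales, first for continuous data [7] and then for discrete data [8]. Barbu, Beltaief and Pergamenshchikov [1] treated semi-Markov noise with $p\ge n^{5/6}$.

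Our starting point is the paper of Pchelintsev, Pergamenshchikov and Povzun [10]. Their Theorems 5.3 and 5.6 give a sharp oracle inequality and adaptive efficiency, with the Pinsker constant, under the condition
$$n^{5/6-o(1)}\le p\le n. \tag{1.3}$$

For coarser grids, minimax rates in related sampling models were found by Cai and Yuan [2] and by DeVore, Nowak, Parhi, Petrova and Siegel [3]. These results hold up to constant factors, so they do not tell which frequencies allow adaptive efficiency.

### 1.2. Main contributions

Let $\varsigma$ be the upper bound for the noise intensity, and set
$$v=n/\varsigma,\qquad c_{k,n}=p\,v^{-1/(2k+1)}.$$
We construct one estimator $S^*$, independent of $(k,r)$, and prove the following.

1. If $c_{k,n}\to\infty$, then $S^*$ attains the Pinsker constant. Otherwise no estimator does.
2. If $c_{k,n}\to0$, then $S^*$ is again efficient, and its risk is asymptotically $r(\pi p)^{-2k}$.
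3. If $c_{k,n}\to c\in(0,\infty)$, then no estimator is efficient for all $r$. Here $S^*$ loses at most an absolute constant factor.

The third statement is the main new phenomenon. We prove it by constructing two Gaussian priors which live on balls of different radii and generate the same observations. Efficiency on the larger ball determines the estimator asymptotically, and that estimator is inefficient under the other prior. A failure of sharp adaptation to the radius is known in testing (Ji and Nussbaum [6]), where its cause is different.

Several tools are borrowed. The selection rule and the scheme of proof of the oracle inequality follow [7, 8, 10], with a different variance estimate. The weights and the use of Gaussian priors come from [11]. Spline reconstruction and the geometry behind Lemma 6.2 are classical in optimal recovery [5, 9].

### 1.3. Plan of the paper

Section 2 lists the assumptions. Sections 3 and 4 define the procedure, and Section 5 states the results. Section 6 constructs the two priors. The theorems are proved in Section 7, using two lemmas whose proofs are in the Appendix.

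## 2. Main conditions

Let $p\ge3$, and let $q$ be the largest odd integer not exceeding $p$. Write $\mathrm{cs}_j$ for $\cos$ if $j$ is even and for $\sin$ if $j$ is odd. Put $\psi_1=1$ and
$$f_j=2[j/2]/p,\qquad \psi_j(t)=\sqrt2\,\mathrm{cs}_j(\pi pf_jt_l)\quad\text{for } t_{l-1}<t\le t_l,\quad 2\le j\le q.$$
These step functions are orthonormal in $L_2[0,1]$. The statistics $z_j=n^{-1}\int_0^n\psi_j\,dy$ depend only on (1.2), and
$$z_j=b_j+v^{-1/2}\xi_j,\qquad b_j=\int_0^1S\psi_j\,dt,\qquad \xi_j=(n\varsigma)^{-1/2}\int_0^n\psi_j\,d\xi .$$
As in [10], $\varsigma=\varsigma_n$ is known. We assume the following, for some $L=L_n\ge1$.

**N₁)** For all $Q\in\mathcal Q_n$ and $x\in\mathbb R^q$, we have $\mathbf E_Q\xi_j=0$ and $\mathbf E_Q(\sum x_j\xi_j)^2\le L|x|^2$.

**N₂)** For each $Q\in\mathcal Q_n$ there is $\sigma_Q\in[0,1]$ such that $\mathbf E_Q\big(\sum x_j(\xi_j^2-\sigma_Q)\big)^2\le L|x|^2$ for all $x\in\mathbb R^q$.

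**N₃)** $\mathcal Q_n$ contains the law $Q^*$ of $\sqrt\varsigma$ times a Brownian motion.

In asymptotic statements we assume $p\to\infty$, $v\to\infty$ and $L=v^{o(1)}$. Note that N₂ implies
$$\sum x_j\mathbf E_Q\xi_j^2\le\sum x_j+\sqrt L\,|x|\qquad\text{if all }x_j\ge0. \tag{2.1}$$

**Remark 2.1.** For the trigonometric basis, conditions $\mathbf H_1$ and $\mathbf C_1$–$\mathbf C_3$ of [10] give N₁ and N₂. In the notation of that paper one takes $\varsigma=\varsigma^*$ and
$$L=1+\varkappa^*/\varsigma+\big((\mathbf L_{1,n}^*)^2+\mathbf L^*_{2,n}\big)/\varsigma^2.$$
Thus $L=v^{o(1)}$ provided $\varsigma\ge n^{-o(1)}$, as is assumed in the examples of [1, 10]. Condition N₃ is also a hypothesis of [10, Theorem 5.6]. We do not need the conditional Gaussianity required there.

## 3. Reconstruction method

The estimators of [10] are step functions, so their squared bias is at least of order $p^{-2}$ for every nonconstant smooth signal. To avoid this we group together the harmonics that the grid confuses.

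For $0<f<1$, let $\omega_0<\omega_1<\cdots$ be the numbers $|f+2l|$, $l\in\mathbb Z$, that is, $f,\ 2-f,\ 2+f,\dots$ Define $s=s(f)\in\ell_2$ by
$$s_m=\frac{2\sin(\pi f/2)}{\pi\omega_m},\qquad m\ge0.$$
Then $2/\pi<s_0<1$, and the partial fraction expansion of $\sin^{-2}$ gives $|s|=1$.

For $2\le j\le q$ and $f=f_j$, consider the orthonormal functions
$$\phi_{j,m}(t)=\pm\sqrt2\,\mathrm{cs}_j\big(\pi p\,\omega_m(t+1/(2p))\big).$$
Averaging $\phi_{j,m}$ over each cell $(t_{l-1},t_l]$ gives $\pm s_m\psi_j$. We choose the sign so that the result is $s_m\psi_j$. For $\theta\in\ell_2$ write $[\theta]_j=\sum_m\theta_m\phi_{j,m}$. Every signal has the orthogonal decomposition
$$S=b_1+\sum_{j=2}^q[\theta^j]_j+S_\infty,\qquad b_j=\langle s(f_j),\theta^j\rangle, \tag{3.1}$$
where $S_\infty$ collects the harmonics whose order is a positive multiple of $p/2$.

Given $k$ and $f$, set
$$A=\operatorname{diag}(\omega_m^{2k}),\qquad |\theta|_A^2=\sum_m\omega_m^{2k}\theta_m^2,\qquad \beta=\langle s,A^{-1}s\rangle^{-1},\qquad e=e_k(f)=\beta A^{-1}s.$$
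In the $j$-th term of (3.1) these objects are always evaluated at $f_j$. By Parseval's identity,
$$\sum_{j=2}^q f_j^{2k}b_j^2\le\sum_{j=2}^q|\theta^j|_A^2+\|S_\infty\|^2\le(\pi p)^{-2k}\|S^{(k)}\|^2. \tag{3.2}$$
The second inequality is an equality when $S_\infty=0$.

Let $\mathbf i=(1,0,0,\dots)$ and $\mathcal J=\{2\le j\le q: f_j\ge1/2\}$. Then $|\mathcal J|=2[(q+1)/4]\ge q/3$. For $x\in\mathbb R^q$ define the reconstruction of order $l\ge1$ by
$$\mathcal T_lx=x_1+\sum_{j\ge2,\ j\notin\mathcal J}\frac{x_j}{s_0(f_j)}[\mathbf i]_j+\sum_{j\in\mathcal J}x_j[e_l(f_j)]_j.$$
We measure errors in the norm $|x|_h^2=\sum h_jx_j^2$, where
$$h_1=1,\qquad h_j=s_0(f_j)^{-2}\in[1,\pi^2/4]. \tag{3.3}$$

**Proposition 3.1.** *For all $l,k\ge1$, we have $\|\mathcal T_lx\|\le|x|_h$ and $\|S-\mathcal T_kb\|\le(\pi p)^{-k}\|S^{(k)}\|$.*

We also need a signal that the grid does not see. Let $\chi$ be the function $[(\omega_0,-\omega_1,0,\dots)]_q$, normalized so that $\|\chi\|=1$. All its cell averages vanish. Since $f_q\ge1-2/p$,
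$$\sum_{i\le k}\|\chi^{(i)}\|^2\sim\|\chi^{(k)}\|^2\sim(\pi p)^{2k}. \tag{3.4}$$

## 4. Model selection

Let $\Gamma\subset[0,1]^q$ have $\nu$ elements, and let $0<\rho\le1/2$. Products of vectors are coordinatewise. Define
$$\hat\sigma=\min\Big(1,\frac v{|\mathcal J|}\sum_{j\in\mathcal J}z_j^2\Big),\qquad J(\gamma)=\sum_jh_j\Big((\gamma_j^2-2\gamma_j)z_j^2+\frac{2\gamma_j\hat\sigma}v\Big)+\frac{\rho|\gamma|^2}v .$$
Let $\hat\gamma$ minimize $J$ over $\Gamma$, and put $\hat b=\hat\gamma z$.

For the final procedure take $\rho=1/\ln v$, with $v\ge8$. Let $\Gamma$ consist of the vectors
$$\gamma_j=\big(1-([j/2]/N)^l\big)_+,\qquad 1\le l\le\ln v,\quad N=(1+\rho)^i\le v, \tag{4.1}$$
where $l$ and $i\ge0$ are integers. Then $\nu=O(\ln^3v)$.

The order of reconstruction is read from the energy $\hat H^2=\sum_{j\in\mathcal J}h_j\hat b_j^2$. Put
$$\hat k=\min\{l\ge1:\hat H^2>p^{-2l-1}\},\qquad S^*=\mathcal T_{\hat k}\hat b, \tag{4.2}$$
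with $\hat k=1$ if $\hat H=0$.

## 5. Main results

### 5.1. Oracle inequalities

Put $B^2=\sum_{j\in\mathcal J}b_j^2$ and $B_*=\min(B^2,p/v)$.

**Theorem 5.1.** *Assume N₁–N₃. There is an absolute constant $C$ such that, for all $p\ge3$, $S\in L_2[0,1]$, finite $\Gamma\subset[0,1]^q$, $0<\rho\le1/2$ and weights $h_j\in[1,3]$,*
$$\sup_Q\mathbf E_{Q,S}|\hat b-b|_h^2\le\frac{1+3\rho}{1-\rho}\min_{\gamma\in\Gamma}\sup_Q\mathbf E_{Q,S}|\gamma z-b|_h^2+C\Big(B_*+\frac{\nu L}{\rho v}\Big).$$

**Remark 5.1.** Take $h_j\equiv1$ and add $\|S-\sum b_j\psi_j\|^2$ to both sides. This gives an oracle inequality for the weighted least squares estimators of [10]. By (3.2), $B_*\le\|\dot S\|^2/p^2$. So the remainder has the form obtained in [10, Theorem 5.3] as soon as $p\ge\sqrt n$.

### 5.2. Asymptotic efficiency

Conditions N₁–N₃ are assumed from now on. Set
$$\Lambda_n=\big((2k+1)r\big)^{\frac1{2k+1}}\Big(\frac{k}{\pi(k+1)v}\Big)^{\frac{2k}{2k+1}},\qquad \alpha_n^2=r(\pi p)^{-2k}.$$
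The ratio $\alpha_n^2/\Lambda_n$ is a constant multiple of $c_{k,n}^{-2k}$.

We quote one result, Pinsker's theorem [11] (see also [12, Chapter 3]): *if the whole path (1.1) is observed and $Q=Q^*$, the minimax quadratic risk on $W_{k,r}$ is $(1+o(1))\Lambda_n$ as $v\to\infty$.*

**Theorem 5.2.** *For every $k\ge1$ and $r>0$, the estimator (4.2) has the following properties.*

1. *If $c_{k,n}\to\infty$, then $\mathcal R_n(S^*;k,r)\sim\mathcal M_n(k,r)\sim\Lambda_n$.*
2. *If $c_{k,n}\to0$, then $\mathcal R_n(S^*;k,r)\sim\mathcal M_n(k,r)\sim\alpha_n^2$.*
3. *In all cases, $\limsup\mathcal R_n(S^*;k,r)/\mathcal M_n(k,r)$ is bounded by an absolute constant.*

Between the first two regimes a loss cannot be avoided.

**Theorem 5.3.** *For each $k\ge1$ there are constants $0<\underline r_k<\overline r_k$ with the following property. Suppose that $c_{k,n}\to c\in(0,\infty)$ and that $\hat S$ is efficient on $W_{k,r}$ for some $r\ge\overline r_kc^{2k+1}$. Then*
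$$\liminf_{n\to\infty}\frac{\mathcal R_n(\hat S;k,r')}{\mathcal M_n(k,r')}>1\qquad\text{whenever}\quad \underline r_kc^{2k+1}<r'<\overline r_kc^{2k+1}.$$

We can now state the main theorem.

**Theorem 5.4.** *(a) For any $k,r$, some estimator satisfies $\mathcal R_n(\hat S;k,r)\le(1+o(1))\Lambda_n$ if and only if $c_{k,n}\to\infty$. In that case $S^*$ does.*

*(b) For any set $\mathcal K$ of positive integers, the following are equivalent:*

- *some estimator is efficient on $W_{k,r}$ for all $k\in\mathcal K$ and $r>0$;*
- *$S^*$ is efficient on all these balls;*
- *for each $k\in\mathcal K$, the sequence $(c_{k,n})_n$ has no limit point in $(0,\infty)$.*

**Remark 5.2.** Let $\varsigma$ be fixed and $p=[n^a]$ with $a>0$. Condition (1.3) means $5/6\le a\le1$. By Theorem 5.4, the Pinsker constant is attained exactly when $a>1/(2k+1)$. Adaptive efficiency on the whole Sobolev scale is possible exactly when
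$$a\notin\{1/3,\ 1/5,\ 1/7,\dots\}.$$
At the exceptional exponents the loss is bounded by Theorem 5.2. We do not determine its smallest possible value.

## 6. Properties of the aliased model

Fix $k$. In this section $t=1-f$, and $C$ denotes positive constants depending only on $k$.

Let $\Pi$ be the orthogonal projector in $\ell_2$ onto the orthogonal complement of $A^{-1/2}s$. Put
$$T=A^{-1/2}\Pi,\qquad K=TT^*=A^{-1}-\beta^{-1}e\otimes e,\qquad D=1-K.$$
Decomposing $A^{1/2}\theta$ orthogonally gives, whenever $|\theta|_A<\infty$,
$$\theta=\langle s,\theta\rangle e+Tg,\qquad |\theta|_A^2=\beta\langle s,\theta\rangle^2+|g|^2,\qquad g=\Pi A^{1/2}\theta. \tag{6.1}$$
Also $\langle s,e\rangle=1$ and $Ks=0$.

The operator $K$ is compact and nonnegative. Let $x_1$ be the smallest eigenvalue of $D$. Let $\mu$ be the spectral measure of $D$ at the vector $e$, and put $\mu_1=\mu(\{x_1\})$. The next lemma is proved in Appendix A.1.

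**Lemma 6.1.** *For all $f$, we have $|e|\le1/s_0$ and $t^2/3\le D\le1$. There is $t_0=t_0(k)>0$ such that, for $t\le t_0$, the eigenvalue $x_1$ is simple, the rest of the spectrum lies in $[3/7,1]$, and*
$$x_1\le Ct^2,\qquad t^2/C\le\mu_1\le Ct^2.$$

**Lemma 6.2.** *Let $\eta\ge0$, and suppose that $w\in\ell_2$ satisfies*
$$\langle(D+\eta)^{-1}(e-w),e-w\rangle\le\beta. \tag{6.2}$$
*Then $|\theta-\langle s,\theta\rangle w|^2\le(1+\eta)|\theta|_A^2$ for all $\theta$.*

*Proof.* By (6.1),
$$\theta-\langle s,\theta\rangle w=(D+\eta)^{1/2}a+Tg,\qquad a=\langle s,\theta\rangle(D+\eta)^{-1/2}(e-w).$$
The operator $(a,g)\mapsto(D+\eta)^{1/2}a+Tg$ has squared norm $\|D+\eta+K\|=1+\eta$. Finally, $|a|^2+|g|^2\le|\theta|_A^2$ by (6.1) and (6.2). ∎

Let $\tau=f^{-2k}-1$. From $(\tau+D)\mathbf i=\beta^{-1}\langle e,\mathbf i\rangle e$ we get $\int(\tau+x)^{-1}d\mu=\beta$. In particular $\int x^{-1}d\mu>\beta$, so there is a unique $\zeta=\zeta(f)>0$ with
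$$\int\frac{x}{(\zeta+x)^2}\,d\mu(x)=\beta. \tag{6.3}$$
The integrand equals $(x+2\zeta+\zeta^2/x)^{-1}$. Comparing it with $(x+\tau)^{-1}$ gives $\min(x_1,\tau/3)\le\zeta\le\tau/2$. After decreasing $t_0$ we therefore have
$$x_1\le\zeta\le Ct\qquad\text{for }t\le t_0. \tag{6.4}$$

For $\eta\ge0$ define
$$w_\eta=\Big(1-\frac{\sqrt{D(D+\eta)}}{\zeta+D}\Big)_+e,\qquad w=w_0=\zeta(\zeta+D)^{-1}e,$$
$$u_\eta=\sqrt\zeta\,\big(e+K(D+\eta)^{-1}(e-w)\big),$$
$$E_\eta=|u_\eta-\sqrt\zeta\,w|^2+|w|^2,\qquad R_\eta=\int_0^1|u_\eta|_A^2\,df.$$
The vectors $u_\eta$ will define priors, and the vectors $w_\eta$ will define linear estimators. The number $E_\eta$ is the risk of $w$ under the prior given by $u_\eta$.

By (6.3), $w_\eta$ satisfies (6.2). Moreover $|w_\eta|\le|e|\le\pi/2$, and direct substitution gives
$$\langle s,u_\eta\rangle=\sqrt\zeta\quad\text{for every }\eta,\qquad u_0=\frac{1+\zeta}{\sqrt\zeta}\,w. \tag{6.5}$$
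Both $s$ and $A^{-1}$ are norm continuous in $f\in(0,1)$, and the left side of (6.3) is strictly decreasing in $\zeta$. Hence $\zeta$, $w_\eta$ and $u_\eta$ are continuous in $f$. So is $|u_\eta|_A$, by (6.6) below.

**Proposition 6.3.** *The function $\eta\mapsto R_\eta$ is finite, positive, continuous and strictly decreasing on $[0,\infty)$. We have $E_0=|u_0|_A^2+|w|^2$. There is $\eta_0>0$ such that*
$$\int_0^1E_\eta\,df>(1+\eta)R_\eta+\int_0^1|w_\eta|^2df\qquad\text{for }0<\eta\le\eta_0.$$

*Proof.* Put $a=(D+\eta)^{-1}(e-w)$, and note that $e-w=D(\zeta+D)^{-1}e$. By (6.1) and (6.3),
$$|u_\eta|_A^2=\zeta\big(\beta+\langle Ka,a\rangle\big)=\int\frac{\zeta}{(\zeta+x)^2}\Big(x+\frac{(1-x)x^2}{(x+\eta)^2}\Big)d\mu. \tag{6.6}$$
This is nonincreasing in $\eta$, and strictly decreasing when $t\le t_0$. By Lemma 6.1, uniformly in $f$,
$$|u_0|_A^2=\int\frac{\zeta\,d\mu}{(\zeta+x)^2}\le\int\frac{d\mu}{4x}\le C.$$
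The assertions about $R_\eta$ follow by dominated convergence.

Since $u_\eta-\sqrt\zeta\,w=(1+\eta)\sqrt\zeta\,a$, we have
$$\begin{aligned}E_\eta-(1+\eta)|u_\eta|_A^2&=|w|^2+(1+\eta)\zeta\big(\langle(D+\eta)a,a\rangle-\beta\big)\\&=|w|^2-(1+\eta)\int\frac{\zeta x\eta}{(x+\eta)(\zeta+x)^2}\,d\mu .\end{aligned}$$
For $\eta=0$ this is the formula for $E_0$.

For $\eta>0$, put $G_\eta=E_\eta-(1+\eta)|u_\eta|_A^2-|w_\eta|^2$. The last identity gives
$$G_\eta\ge\int\frac{\Phi_\eta(x)}{(\zeta+x)^2}\,d\mu-\eta^2|u_0|_A^2, \tag{6.7}$$
where
$$\Phi_\eta(x)=\zeta^2-(\zeta-\delta)_+^2-\frac{\zeta x\eta}{x+\eta},\qquad \delta=\sqrt{x(x+\eta)}-x\in[0,\eta/2].$$
Write $\varrho=\sqrt{1+\eta/x}$. Then $\delta=x(\varrho-1)$ and $x\eta/(x+\eta)=x(1-\varrho^{-2})$, so
$$\Phi_\eta(x)\ge2\zeta\delta-\delta^2-\zeta x(1-\varrho^{-2})=\delta^2\Big(\frac{\zeta(2\varrho+1)}{x\varrho^2}-1\Big)\ge-\frac{\eta^2}4. \tag{6.8}$$

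We claim that $\Phi_\eta(x)\ge0$ when $x\le\zeta$. If $\delta>\zeta$, then $\Phi_\eta(x)\ge\zeta^2-\zeta x\ge0$. If $\delta\le\zeta$, then $\zeta/x\ge\max(1,\varrho-1)\ge\varrho/2$, and the bracket in (6.8) is positive. This proves the claim. For such $x$, (6.8) also gives
$$\liminf_{\eta\downarrow0}\frac{\Phi_\eta(x)}{\eta^2(\zeta+x)^2}\ge\frac{3\zeta/x-1}{4(\zeta+x)^2}\ge\frac1{8x\zeta}.$$

By (6.4), these two facts apply to the atom $x_1$ when $t\le t_0$. The rest of the spectrum, and the whole spectrum when $t>t_0$, is bounded away from zero uniformly in $f$. By (6.8) it contributes at least $-C\eta^2$ to (6.7). Thus $\eta^{-2}G_\eta\ge-C$ for all $f$, while for $t\le t_0$
$$\liminf_{\eta\downarrow0}\eta^{-2}G_\eta\ge\frac{\mu_1}{8x_1\zeta}-C\ge\frac1{Ct}-C.$$
Since $1/t$ is not integrable at zero, Fatou's lemma gives $\eta^{-2}\int_0^1G_\eta\,df\to+\infty$. ∎

## 7. Proofs

### 7.1. Proof of Proposition 3.1

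The first bound follows from $|e_l|\le1/s_0$.

For the second, by (3.2) it suffices to bound the squared error in the $j$-th term of (3.1) by $|\theta^j|_A^2$. For $j\in\mathcal J$, apply Lemma 6.2 with $w=e$ and $\eta=0$. For $f_j<1/2$ and $\theta=\theta^j$, the squared error is
$$s_0^{-2}\Big(\sum_{m\ge1}s_m\theta_m\Big)^2+\sum_{m\ge1}\theta_m^2\le s_0^{-2}\sum_{m\ge1}\theta_m^2\le\frac{|\theta|_A^2}{(s_0\omega_1)^2}.$$
Here $s_0\omega_1\ge3\sqrt2/\pi>1$. ∎

### 7.2. Proof of Theorem 5.1

Fix $Q$, write $\sigma=\sigma_Q$, and use the convention $0/0=0$. Define
$$\ell(\gamma)=|\gamma z-b|_h^2,\qquad M(x)=v^{-1/2}\sum h_jx_jb_j\xi_j,\qquad U(\gamma)=\sum h_j\gamma_j(\xi_j^2-\hat\sigma).$$
Expanding the square gives
$$\ell(\gamma)=|b|_h^2+J(\gamma)+2M(\gamma)+\big(2U(\gamma)-\rho|\gamma|^2\big)/v. \tag{7.1}$$

We first bound $U$. By N₁ and N₂, each of the variables
$$X=\frac1B\Big|\sum_{\mathcal J}b_j\xi_j\Big|,\qquad Y=\frac{|\sum_{\mathcal J}(\xi_j^2-\sigma)|}{\sqrt{|\mathcal J|}},\qquad Y_\gamma=\frac{|\sum h_j\gamma_j(\xi_j^2-\sigma)|}{3|\gamma|}$$
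has second moment at most $L$. Since $\sigma\in[0,1]$,
$$|\hat\sigma-\sigma|\le\min\Big(1,\frac{2vB^2+X^2}{|\mathcal J|}+\frac Y{\sqrt{|\mathcal J|}}\Big).$$
Using $\sum\gamma_j\le\min(q,\sqrt q\,|\gamma|)$ and $q\le3|\mathcal J|$, we obtain
$$|\hat\sigma-\sigma|\sum\gamma_j\le6vB_*+3X^2+\sqrt3\,Y|\gamma|.$$
Consequently $2|U(\gamma)|\le\rho|\gamma|^2+\Omega$ for all $\gamma\in\Gamma$, where
$$\Omega=\frac9\rho\big(\max_\Gamma Y_\gamma+\sqrt3\,Y\big)^2+18X^2+36vB_*,\qquad \mathbf E\Omega\le C\Big(\frac{\nu L}\rho+vB_*\Big).$$

Fix $\gamma\in\Gamma$ and put $x=\hat\gamma-\gamma$. By (7.1) and the definition of $\hat\gamma$,
$$\ell(\hat\gamma)\le\ell(\gamma)+2M(x)+2(\Omega+\rho|\gamma|^2)/v. \tag{7.2}$$
Let $Z$ be the maximum of $|M(a)|/|ab|_h$ and $|M(a^2)|/|ab|_h$ over $a\in\Gamma-\gamma$. Condition N₁ gives $\mathbf EZ^2\le6\nu L/v$. We have
$$|xb|_h^2\le|xz|_h^2-2M(x^2)\le|xz|_h^2+2Z|xb|_h,$$
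so $|xb|_h\le|xz|_h+2Z\le\sqrt{\ell(\hat\gamma)}+\sqrt{\ell(\gamma)}+2Z$. Therefore
$$2M(x)\le2Z|xb|_h\le\rho\big(\ell(\hat\gamma)+\ell(\gamma)\big)+(2/\rho+4)Z^2.$$
Substituting in (7.2) and taking expectations, we get
$$(1-\rho)\mathbf E\ell(\hat\gamma)\le(1+\rho)\mathbf E\ell(\gamma)+\frac{2\rho|\gamma|^2}v+C\Big(B_*+\frac{\nu L}{\rho v}\Big).$$
Finally, $|\gamma|^2/v\le\mathbf E_{Q^*,S}\,\ell(\gamma)$. Take the supremum over $Q$ and then the minimum over $\gamma$. ∎

### 7.3. Proof of Theorem 5.2

*Lower bound.* Two opposite multiples of $\chi$ generate the same observations. Hence (3.4), N₃ and Pinsker's theorem give
$$\mathcal M_n(k,r)\ge(1-o(1))\max(\Lambda_n,\alpha_n^2). \tag{7.3}$$

*Estimation of $b$.* All bounds below are uniform in $S\in W_{k,r}$ and $Q\in\mathcal Q_n$. Define $N_*$ by
$$(2N_*)^{2k+1}=\frac{(k+1)(2k+1)rv}{k\pi^{2k}}.$$
For large $n$, the family (4.1) contains a vector $\gamma$ with $l=k$ and $N\sim N_*$. Let $h^*=\max\{h_j:[j/2]\le2N\}$. Then $h^*\le\pi^2/4$, and $h^*\to1$ if $c_{k,n}\to\infty$.

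For every $j$ we have $h_j(1-\gamma_j)^2\le h^*([j/2]/N)^{2k}$. When $[j/2]>2N$ this holds because $\pi^2/4<4^k$. Moreover,
$$|\gamma|^2\le1+2N\int_0^1(1-x^k)^2dx=1+\frac{4k^2N}{(k+1)(2k+1)}.$$
By (3.2), (2.1) and $L=o(N)$,
$$\mathbf E|\gamma z-b|_h^2\le h^*\Big(\frac r{(2\pi N)^{2k}}+\frac{(4k^2+o(1))N}{(k+1)(2k+1)v}\Big)=(h^*+o(1))\Lambda_n.$$

Next, (3.2) gives $B^2\le4^k\alpha_n^2$, so
$$B_*\le(4^k\alpha_n^2)^{\frac1{2k+1}}(p/v)^{\frac{2k}{2k+1}}\le4\Lambda_n.$$
If $c_{k,n}\to\infty$, then $B_*\le B^2=o(\Lambda_n)$. Also $\nu L/(\rho v)=o(\Lambda_n)$. Put $\Delta=|\hat b-b|_h$. Theorem 5.1 yields, with an absolute constant $C$,
$$\mathbf E\Delta^2\le(C+o(1))\Lambda_n,\qquad\text{and}\qquad \mathbf E\Delta^2\le(1+o(1))\Lambda_n\ \text{ if }c_{k,n}\to\infty. \tag{7.4}$$

*Reconstruction.* Put $H^2=\sum_{\mathcal J}h_jb_j^2$. Then $H\le2^{k+1}\alpha_n$, so $2H\le p^{-k+1/2}$ for large $n$. Also $|\hat H-H|\le\Delta$.

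If $\hat k\ne k$, there are two possibilities. Either $\hat H\le p^{-k-1/2}$, and then $H\le\Delta+p^{-k-1/2}$. Or $\hat H>p^{-k+1/2}\ge2H$, and then $H\le\Delta$.

The operators $\mathcal T_l$ differ only on the coordinates in $\mathcal J$, so $\|\mathcal T_{\hat k}b-\mathcal T_kb\|\le2H\,\mathbf 1_{\{\hat k\ne k\}}$. Proposition 3.1 now gives
$$\|S^*-S\|\le\Delta+\alpha_n+2\min\big(2^{k+1}\alpha_n,\ \Delta+p^{-k-1/2}\big).$$
Use the first term of the minimum for assertion 1, and the second term for assertions 2 and 3. Since $p^{-k-1/2}=o(\alpha_n)$, all three follow from (7.3) and (7.4). ∎

### 7.4. Proof of Theorem 5.3

Throughout, $c_{k,n}\to c\in(0,\infty)$. Put
$$R(r)=r/(\pi^{2k}c^{2k+1})=\lim(v/p)\alpha_n^2 .$$

*Step 1: an upper bound for the minimax risk.* Consider the linear estimator $z_1+\sum_{j\ge2}z_j[w_\eta(f_j)]_j$. By Lemma 6.2 and (3.2), its squared bias on $W_{k,r}$ is at most $(1+\eta)\alpha_n^2$. By (2.1), its variance is at most
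$$v^{-1}\Big(\sum_{j\ge2}|w_\eta(f_j)|^2+O(\sqrt{Lp})\Big).$$
Here $L=o(p)$, and $|w_\eta|$ is bounded and continuous. The points $f_j$ have spacing $2/p$ and each occurs twice. Hence, for all $r>0$ and $\eta\ge0$,
$$\limsup\frac vp\mathcal M_n(k,r)\le(1+\eta)R(r)+\int_0^1|w_\eta|^2df. \tag{7.5}$$

*Step 2: two priors with the same data.* Set $\overline r_k=\pi^{2k}R_0$ and $\underline r_k=\pi^{2k}R_{\eta_0}$. For $r,r'$ as in the theorem, we have $\kappa:=R(r)-R_0\ge0$ and $R(r')=R_\eta$ for some $\eta\in(0,\eta_0)$.

Fix $I=[\epsilon,1-\epsilon]$ with $0<\epsilon<1/2$. Let $g_j$ be standard normal variables and $\iota$ a symmetric random sign, all independent of each other and of the noise, which has law $Q^*$. Define
$$S^0=v^{-1/2}\sum_{f_j\in I}g_j[u_0(f_j)]_j+\iota\sqrt{\kappa p/v}\,\chi,\qquad S^1=v^{-1/2}\sum_{f_j\in I}g_j[u_\eta(f_j)]_j.$$
By (6.5) these signals have the same cell averages. With the same noise path they therefore produce identical observations.

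Let $\tilde S$ be the projection of $\hat S$ onto the centred $L_2$ ball of radius $\sqrt r(\pi p\epsilon)^{-k}$. Lemma A.1 applies to both priors. Its strict inequality holds because $|u_0|_A$ and $|u_\eta|_A$ are positive outside $I$. Thus
$$\mathbf E\|\tilde S-S^0\|^2\le\mathcal R_n(\hat S;k,r)+o(p/v),\qquad \mathbf E\|\tilde S-S^1\|^2\le\mathcal R_n(\hat S;k,r')+o(p/v). \tag{7.6}$$
By the same lemma and (6.5), the posterior mean of $S^0$ is $\bar S=\sum_{f_j\in I}z_j[w(f_j)]_j$. Since $\sqrt v\,z_j=\sqrt{\zeta(f_j)}\,g_j+\xi_j$ for $f_j\in I$,
$$\frac vp\mathbf E\|\bar S-S^0\|^2\to\kappa+\int_IE_0\,df,\qquad \frac vp\mathbf E\|\bar S-S^1\|^2\to\int_IE_\eta\,df. \tag{7.7}$$

*Step 3: efficiency determines the estimator.* Efficiency on $W_{k,r}$, the bound (7.5) with $\eta=0$, and Proposition 6.3 give
$$\limsup\frac vp\mathcal R_n(\hat S;k,r)\le R(r)+\int_0^1|w|^2df=\kappa+\int_0^1E_0\,df.$$
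The posterior mean satisfies
$$\mathbf E\|\tilde S-S^0\|^2=\mathbf E\|\tilde S-\bar S\|^2+\mathbf E\|\bar S-S^0\|^2.$$
Together with (7.6) and (7.7), this yields
$$\limsup\frac vp\mathbf E\|\tilde S-\bar S\|^2\le\int_{(0,1)\setminus I}E_0\,df.$$

*Step 4: the loss on the smaller ball.* The triangle inequality in mean square, with (7.6) and (7.7), gives
$$\liminf\Big(\frac vp\mathcal R_n(\hat S;k,r')\Big)^{1/2}\ge\Big(\int_IE_\eta\,df\Big)^{1/2}-\Big(\int_{(0,1)\setminus I}E_0\,df\Big)^{1/2}.$$
The function $E_0$ is integrable, so we may let $\epsilon\downarrow0$. By Proposition 6.3 and (7.5),
$$\liminf\frac vp\mathcal R_n(\hat S;k,r')\ge\int_0^1E_\eta\,df>(1+\eta)R_\eta+\int_0^1|w_\eta|^2df\ge\limsup\frac vp\mathcal M_n(k,r').$$
This proves the theorem. ∎

### 7.5. Proof of Theorem 5.4

Theorems 5.2 and 5.3 also hold along subsequences. If $(c_{k,n})$ has no limit point in $(0,\infty)$, every subsequence has a further subsequence tending to $0$ or $\infty$, so $S^*$ is efficient for all $r$. If it has such a limit point, Theorem 5.3 rules out efficiency for all $r$. This proves (b).

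Sufficiency in (a) is Theorem 5.2. For necessity, pass to a subsequence on which $c_{k,n}\to c<\infty$. If $c=0$, then $\mathcal M_n/\Lambda_n\to\infty$ by (7.3).

If $c>0$, put $F=\lim2N_*/p$ and $m(f)=((F/f)^k-1)_+$. Direct integration gives
$$\int_0^\infty f^{2k}m\,df=R(r),\qquad \int_0^\infty\frac m{1+m}\,df=\frac{kF}{k+1}=\lim\frac vp\Lambda_n.$$
Apply Lemma A.1 with $u=\sqrt m\,\mathbf i$ and $\kappa=\int_1^\infty f^{2k}m\,df$, and let $\epsilon\downarrow0$. Since $s_0<1$,
$$\liminf\frac vp\mathcal M_n(k,r)\ge\kappa+\int_0^1\frac m{1+s_0^2m}\,df>\int_0^\infty\frac m{1+m}\,df.$$
Hence the Pinsker constant is not attained. ∎

## A. Appendix

### A.1. Proof of Lemma 6.1

First, $|e|^2\le\beta^2f^{-2k}\langle s,A^{-1}s\rangle=\beta f^{-2k}\le s_0^{-2}$.

The nonzero eigenvalues of $K=TT^*$ are those of $T^*T$. They are therefore the Courant–Fischer values of $|g|^2/|g|_A^2$ on
$$V=\Big\{g:\ |g|_A<\infty,\ \sum_m g_m/\omega_m=0\Big\}.$$

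*The largest eigenvalue of $K$.* The series $\sum_{l\in\mathbb Z}((f+2l)^2-1)^{-1}$ telescopes to zero, so
$$\sum_{m\ge1}(\omega_m^2-1)^{-1}=(1-f^2)^{-1}.$$
For $g\in V$ put $\Sigma=\sum_{m\ge1}(\omega_m^2-1)g_m^2$. Two applications of the Cauchy–Schwarz inequality to the constraint give
$$(1-f^2)g_0^2\le(f/\omega_1)^2\Sigma,\qquad s_0^2|g|^2\le\sum_{m\ge1}g_m^2.$$
Since $\omega^{2k}-1\ge k(\omega^2-1)$ and $\omega_1=1+t$,
$$|g|_A^2-|g|^2\ge\big(1-(f/\omega_1)^2\big)\Sigma\ge t\Sigma\ge2t^2s_0^2|g|^2\ge\frac{t^2}2|g|^2.$$
Thus $D\ge t^2/(2+t^2)\ge t^2/3$. The vector $g=(\omega_0,-\omega_1,0,\dots)\in V$ gives
$$1-x_1\ge\frac{(1-t)^2+(1+t)^2}{(1-t)^{2k+2}+(1+t)^{2k+2}}\ge1-Ct^2.$$

*The second eigenvalue.* Let $g\in V$ with $g_0=0$. From $\omega_1\le2$ and $\omega_m\ge m$ we get $g_1^2\le3\sum_{m\ge2}g_m^2$. Hence
$$|g|_A^2\ge|g|^2+3\sum_{m\ge2}g_m^2\ge\tfrac74|g|^2.$$
So the second eigenvalue of $K$ is at most $4/7$.

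*The mass $\mu_1$.* Let $t$ be small, and let $\varphi$ be a unit eigenvector of $D$ for $x_1$. Then $\mu_1=\langle e,\varphi\rangle^2$ and
$$(A^{-1}-1+x_1)\varphi=\langle e,\varphi\rangle A^{-1}s.$$
Because $x_1\le Ct^2$, every diagonal entry of the operator on the left has modulus at least $t/2$. Also $|A^{-1}s|\le2$. Hence $|\langle e,\varphi\rangle|\ge t/4$. The coordinate $m=0$ of the same equation gives $s_0|\langle e,\varphi\rangle|\le f^{-2k}-1+x_1\le Ct$. ∎

### A.2. Property of Gaussian priors

**Lemma A.1.** *Let $c_{k,n}\to c\in(0,\infty)$ and $I=[\epsilon,1-\epsilon]$. Let $u:I\to\ell_2$ and $|u|_A$ be continuous, and let $\kappa\ge0$ satisfy $\kappa+\int_I|u|_A^2df<R(r)$. With $g_j$, $\iota$ and the noise as in Section 7.4, put*
$$S=v^{-1/2}\sum_{f_j\in I}g_j[u(f_j)]_j+\iota\sqrt{\kappa p/v}\,\chi.$$

*(i) The posterior mean $\bar S$ of $S$ given (1.2) satisfies*
$$\bar S=\sum_{f_j\in I}\frac{\langle s,u\rangle}{1+\langle s,u\rangle^2}\,z_j[u]_j,\qquad \frac vp\mathbf E\|\bar S-S\|^2\to\kappa+\int_I\frac{|u|^2}{1+\langle s,u\rangle^2}\,df.$$

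*(ii) Fix $r_1\ge r$. For an estimator $\hat S$, let $\tilde S$ be its projection onto the centred $L_2$ ball of radius $\sqrt{r_1}(\pi p\epsilon)^{-k}$. Then, uniformly in $\hat S$,*
$$\mathbf E\|\tilde S-S\|^2\le\mathcal R_n(\hat S;k,r)+o(p/v).$$

*Proof.* (i) Under $Q^*$ the noise increments are independent and identically distributed Gaussian variables. An orthogonal change of coordinates and a rescaling turn the observed increments into the variables
$$\sqrt v\,z_j=\langle s,u\rangle g_j+\xi_j,\qquad f_j\in I,$$
together with independent pure noise. The $\xi_j$ are independent standard normal variables, and $\iota$ does not affect the data. Gaussian conditioning and convergence of Riemann sums give (i).

(ii) For large $p$ we have $f_q\notin I$, and all angular frequencies of $S$ are at least $\pi p\epsilon$. So the derivatives of order below $k$ contribute a vanishing fraction of the Sobolev norm. By (3.2), (3.4) and Chebyshev's inequality,
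$$\sum_{i\le k}\|S^{(i)}\|^2\to\pi^{2k}c^{2k+1}\Big(\kappa+\int_I|u|_A^2df\Big)<r$$
in probability.

On the event $\{S\in W_{k,r}\}$ we have $\|S\|\le\sqrt r(\pi p\epsilon)^{-k}$, so projection does not increase the loss. This event therefore contributes at most $\mathcal R_n(\hat S;k,r)$.

Its complement has probability tending to zero. Moreover $\|\tilde S\|^2=O(p/v)$ and $\mathbf E\|S\|^4=O(p^2/v^2)$. By the Cauchy–Schwarz inequality the complement contributes $o(p/v)$. ∎

## References

[1] V. S. Barbu, S. Beltaief, S. Pergamenshchikov, Robust adaptive efficient estimation for a semi-Markov continuous time regression from discrete data, arXiv:1710.10653.

[2] T. T. Cai, M. Yuan, Optimal estimation of the mean function based on discretely sampled functional data: phase transition, *Ann. Statist.* 39 (2011) 2330–2355.

[3] R. DeVore, R. D. Nowak, R. Parhi, G. Petrova, J. W. Siegel, Optimal recovery meets minimax estimation, arXiv:2502.17671.

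[4] S. Yu. Efromovich, M. S. Pinsker, A learning algorithm for nonparametric filtering, *Autom. Remote Control* 45 (1984) 1434–1440.

[5] M. Golomb, H. F. Weinberger, Optimal approximation and error bounds, in: *On Numerical Approximation*, Univ. of Wisconsin Press, 1959, 117–190.

[6] P. Ji, M. Nussbaum, Sharp adaptive nonparametric testing for Sobolev ellipsoids, arXiv:1210.8162.

[7] V. Konev, S. Pergamenshchikov, Efficient robust nonparametric estimation in a semimartingale regression model, *Ann. Inst. H. Poincaré Probab. Statist.* 48 (2012) 1217–1244.

[8] V. Konev, S. Pergamenshchikov, Robust model selection for a semimartingale continuous time regression from discrete data, *Stochastic Process. Appl.* 125 (2015) 294–326.

[9] A. A. Melkman, C. A. Micchelli, Optimal estimation of linear operators in Hilbert spaces from inaccurate data, *SIAM J. Numer. Anal.* 16 (1979) 87–105.

[10] E. Pchelintsev, S. Pergamenshchikov, M. Povzun, Improved estimation via model selection method for semimartingale regressions based on discrete data, arXiv:1909.07232.

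[11] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Probl. Inf. Transm.* 16 (1980) 120–133.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
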